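# The Sharp Koksma–Hlawka Inequality for Dual Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

The recovery guarantees of Dual Principal Component Pursuit (DPCP) depend on an integration error of the outliers, which Tsakiris and Vidal bound by $\sqrt5$ times the spherical cap discrepancy. We show that this bound fails in every ambient dimension $D\ge3$, whatever constant replaces $\sqrt5$, and we find the sharp bound. For discrepancy at most $s$, put

$$\Phi=\int_0^{\log(1/s)}\sqrt{1-e^{-2u/(D-2)}}\,du,$$

which is asymptotic to $\log(1/s)$ for fixed $D$. As $\Phi\to\infty$, the largest possible error is $(4/\pi+o(1))s\Phi$, uniformly in $D$. A linear bound for $M$ points survives exactly when $\log M=O(D^{1/3})$.

The factor $\Phi$ also limits DPCP itself. For large $\Phi$ and at least $s^{-5}$ outliers, we determine the worst-case threshold for exact recovery, including its leading constant. We do so for the global solutions with arbitrary noiseless inliers, and for the recursion of linear programs with well-distributed ones. For fixed $D$ we also find the exponent of the error beyond the threshold. The factor $\Phi$ disappears if the $\ell_1$ objective is replaced by an $\ell_p$ objective with fixed $0<p<1$.

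## 1. Introduction

Principal Component Analysis fits a subspace to data by least squares, and a few outliers can move the fit far from the truth. The difficulty is greatest when the dimension $d$ of the subspace is close to the ambient dimension $D$, since the inliers then have no low-rank structure to exploit. Dual Principal Component Pursuit (Tsakiris and Vidal, 2018, henceforth [TV]) addresses this case by searching for a normal vector to the subspace through $\ell_1$ minimization on the sphere.

A distinctive feature of [TV] is that its theory is deterministic. The $M$ outliers need not be random, provided that their *spherical cap discrepancy* $\mathfrak S(O)$ is small. The argument has two steps. Theorems 11 and 12 of [TV] guarantee recovery from $N$ well-distributed inliers when $M/N$ is below a multiple of $1/\epsilon_O$, where $\epsilon_O$ is an integration error. Lemma 8 of [TV] then states the Koksma–Hlawka inequality

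$$\epsilon_O\le\sqrt5\,\mathfrak S(O).\tag{1}$$

Together they say that outliers of discrepancy $s$ are tolerated up to a ratio of order $1/s$.

In this paper we determine what discrepancy can guarantee. For every fixed $D\ge3$, the supremum of $\epsilon_O$ over sets of discrepancy at most $s$ is

$$\Big(\frac4\pi+o(1)\Big)\,s\log\frac1s\qquad(s\to0).$$

Thus (1) is false. For well-distributed inliers and sufficiently many points, the outlier ratio up to which DPCP is guaranteed to be exact is

$$\Big(\frac\pi4+o(1)\Big)\frac{c_d}{s\log(1/s)},$$

where $c_d$ is the mean absolute coordinate on the unit sphere of $\mathbb R^d$. The threshold for the recursion of linear programs, started at a fixed angle $\phi_0\in(0,\pi/2)$ from the subspace, is $\sin\phi_0$ times this. These statements hold uniformly in the dimension if $\log(1/s)$ is replaced by $\Phi$ and $\Phi\to\infty$.

Theorems 11 and 12 of [TV], which are stated in terms of $\epsilon_O$, are not contradicted. What changes is their translation into discrepancy. Our upper bound also restores the qualitative conclusion that $\epsilon_O\to0$ when $\mathfrak S(O)\to0$.

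**Notation.** The uniform probability measure on $\mathbb S^{D-1}$ is $\sigma$. A *cap* is the intersection of the sphere with a closed half-space. For a signed measure $\nu$ we write $\|\nu\|_{\rm cap}$ for the supremum of $|\nu(\mathcal C)|$ over caps $\mathcal C$. We set $\operatorname{Sign}(0)=0$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and subscripts indicate dependence on parameters. The symbol $\asymp$ means equality up to absolute constant factors.

## 2. Prior Art

**DPCP and its refinements.** The $\ell_1$ problem and its recursion of linear programs go back to Späth and Watson (1987). Zhu et al. (2018) improved the conditions of [TV] by using the tangential part of $\epsilon_O$ and the *permeance* statistic of Lerman et al. (2015). They deduced that DPCP tolerates on the order of $N^2/(dD\log^2D)$ uniformly random outliers. Maunu et al. (2019) give related conditions on the Grassmannian. These conditions are not expressed through discrepancy. The short arguments by which we pass from a bound on $\epsilon_O$ to recovery, in Theorems 5(i) and 6(i), are variants of those of [TV] and Zhu et al.

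**Koksma–Hlawka inequalities.** Cap discrepancy controls integration in a Sobolev space of continuous functions (Brauchart and Dick, 2013), but the integrand in $\epsilon_O$ is discontinuous. Brandolini et al. (2013) allow discontinuities, at the price of intersecting the test sets with the domain of smoothness. The proof of (1) in [TV] follows the level-set method of Harman (2010). It breaks down at the function $\operatorname{Sign}(b^\top z)\,\zeta^\top z$, whose superlevel sets are built from intersections of caps with hemispheres. For $D=2$ these are arcs, and a linear bound does follow. For $D\ge3$ they are not caps.

**Ridge functions.** We bound integrals by writing the integrand as a superposition of functions of one linear form, as in Barron (1993). Ongie et al. (2020) used Radon inversion to show that some piecewise linear functions have no representation of finite cost by rectified linear units. That is the closest phenomenon to the failure of (1) that we know of. Here we need the exact rate at which such a cost diverges, and probability measures that attain it.

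## 3. Problem Formulation

### 3.1 Data model

Let $D\ge3$ and let $\mathcal S\subset\mathbb R^D$ be a subspace of dimension $1\le d\le D-1$. The inliers are the $N\ge d+1$ columns of $X$, which are unit vectors in $\mathcal S$. The outliers are the $M\ge D-d$ columns $o_j$ of $O$, which are unit vectors in $\mathbb R^D$. As in [TV], the data are in *general position*: any $D$ or fewer points, at most $d$ of them inliers, are linearly independent. All our examples respect this assumption. Statements about $O$ alone do not require $M\ge D-d$.

Let $\mu_O$ be the empirical measure of the outliers and let $c_D=\int|z_1|\,d\sigma$. Define

$$\mathfrak S(O)=\|\mu_O-\sigma\|_{\rm cap},\qquad o_b=\int\operatorname{Sign}(b^\top z)\,z\,d\mu_O,\qquad \epsilon_O=\sup_{\|b\|_2=1}\|o_b-c_Db\|_2 .$$

Since $c_Db$ is the corresponding integral against $\sigma$, the quantity $\epsilon_O$ is an integration error. We define $\epsilon_X$ in the same way inside $\mathcal S$. The permeance of the inliers is

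$$\mathcal P=\min_{v\in\mathcal S,\ \|v\|_2=1}\|X^\top v\|_1,\qquad\text{and it satisfies}\qquad N(c_d-\epsilon_X)\le\mathcal P\le Nc_d .$$

### 3.2 Hyperplane pursuit by $\ell_1$ minimization

The DPCP problem is

$$\min_{\|b\|_2=1}\ \mathcal J(b),\qquad \mathcal J(b)=\|X^\top b\|_1+\|O^\top b\|_1,\tag{2}$$

and the associated recursion is

$$n_{k+1}\in\operatorname*{argmin}_{b^\top\hat n_k=1}\mathcal J(b),\qquad \hat n_{k+1}=n_{k+1}/\|n_{k+1}\|_2 .\tag{3}$$

Each $n_{k+1}$ is chosen orthogonal to $D-1$ independent data points. The recursion then reaches, in finitely many steps, a unit vector $b$ with $\mathcal J(b)\le\mathcal J(\hat n_0)$ at which $\mathcal J$ has a subgradient parallel to $b$ (Späth and Watson, 1987; [TV], Appendix A). Such a vector is called *critical*.

### 3.3 Conceptual formulation

**Problem 1.** *Knowing only that $\mathfrak S(O)\le s$, how large can $\epsilon_O$ be, and for how many outliers must (2) and (3) return a vector orthogonal to $\mathcal S$?*

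Throughout, $0<s\le1/2$ and $0<\delta<1$. The answer involves the quantities

$$\ell=\log\frac1s,\qquad r(u)=\sqrt{1-e^{-2u/(D-2)}},\qquad \Phi=\int_0^\ell r(u)\,du,\qquad \Lambda=\frac4\pi\,s\,\Phi .$$

The function $r$ is increasing and concave, with $r(0)=0$. Using also $t/(1+t)\le1-e^{-t}\le t$, we get

$$\Phi\le\ell\,r(\ell)\le2\Phi,\qquad \Phi\asymp\frac{\ell^{3/2}}{\sqrt{D+\ell}},\qquad \frac1{\sqrt D}\le r(u)\le\sqrt{\frac{6u}D}\quad(u\ge\log2).\tag{4}$$

Moreover $\ell-D/2\le\Phi\le\ell$. For fixed $D$, a hypothesis that $\Phi$ is large therefore just says that $s$ is small.

## 4. Sharp Discrepancy Theory for Dual Principal Component Pursuit

We first describe an extremal continuous distribution of outliers (§4.1). We then give the sharp discrepancy bound (§4.2) and its consequences for recovery (§4.3 and §4.4). All proofs are in §5.

### 4.1 The underlying continuous example

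**Proposition 2.** *Let $\delta<1/20$ and $\Phi\ge C_\delta$. For all orthonormal $b,\zeta$ there is a signed measure $\nu$ with $|d\nu/d\sigma|\le1/2$ such that:*

*(a) $\nu$ changes sign under reflection in $\zeta^\perp$, and vanishes where $|b^\top z|<s/\sqrt D$;*

*(b) $\|\nu\|_{\rm cap}\le(1-\delta)s$;*

*(c) $\int\operatorname{Sign}(b^\top z)\,z\,d\nu=E\zeta$, with $E\ge(1-12\delta)\Lambda$.*

Hence $\sigma+\lambda\nu$ is a probability measure of discrepancy below $s$ whenever $|\lambda|\le1$.

To see the idea, write $x=b^\top z$ and $y=\zeta^\top z$. The density of $\nu$ is roughly $s\,a(y)/x$ for an odd profile $a$. Every dyadic range of $|x|$ pushes $o_b$ in the same direction, so the effects of the different scales add up. A cap, however, detects essentially one scale. At coarser scales it misses the perturbation because $a$ has mean zero, and at finer scales because $1/x$ is odd. The function $r$ records how wide the profile can be at each scale without making the density negative.

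### 4.2 The sharp discrepancy bound

**Theorem 3.** *For every $\delta$ there is $C_\delta$ such that the following hold for all $D\ge3$ and $s\le1/2$.*

*(i) If $\mathfrak S(O)\le s$, then $\epsilon_O\le(1+\delta)\Lambda+C_\delta s$.*

*(ii) If $\Phi\ge C_\delta$ and $M\ge s^{-3}$, there are $M$ points in general position with $\mathfrak S(O)\le s$ and $\epsilon_O\ge(1-\delta)\Lambda$. The condition $M\ge s^{-3}$ may be replaced by $M\ge2$ and*

$$s\ge C_{\delta,D}\sqrt{\log M}\;M^{-\frac12-\frac1{2(D-1)}}.\tag{5}$$

The rate in (5) is that of Beck (1984), which [TV] uses to interpret its conditions. So (1) fails even for point sets that attain this rate. In high dimension, on the other hand, a large violation requires very many points.

**Corollary 4.** *For $D\ge3$ and $M\ge2$, the supremum of $\epsilon_O/\mathfrak S(O)$ over sets of $M$ points is*

$$\asymp\ 1+\frac{(\log M)^{3/2}}{\sqrt{D+\log M}} .$$

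Thus (1) holds with some constant in place of $\sqrt5$ precisely in the regime $\log M=O(D^{1/3})$.

### 4.3 Conditions for global optimality and convergence

A large $\epsilon_O$ only invalidates a sufficient condition. The next two theorems show that recovery itself can fail at the corresponding point.

**Theorem 5.** *Let $\Phi\ge C_\delta$, and fix any inliers.*

*(i) If $(1+\delta)M\Lambda\le\mathcal P$ and $\mathfrak S(O)\le s$, every global solution of (2) is orthogonal to $\mathcal S$.*

*(ii) If $(1-\delta)M\Lambda\ge\mathcal P$ and $M\ge s^{-5}$, there are $M$ outliers with $\mathfrak S(O)\le s$ for which no global solution of (2) is orthogonal to $\mathcal S$.*

When $\epsilon_X=o(c_d)$ we have $\mathcal P\sim Nc_d$, so the threshold is $M/N\sim\pi c_d/(4s\Phi)$. For comparison, substitute $\epsilon_O=\sqrt5\,s$ in Theorem 11 of [TV], and let $N\to\infty$ and $\epsilon_X\to0$. The resulting condition is $M/N<c_d/(3\sqrt5\,s)$. By part (ii), this condition does not ensure recovery when $s$ is small.

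**Theorem 6.** *Let $\hat n_0$ have angle $\phi_0\in(0,\pi/2)$ from $\mathcal S$. Suppose that $\Phi\ge C_{\delta,\phi_0}$ and $\epsilon_X\le c_d/C_{\delta,\phi_0}$.*

*(i) If $(1+\delta)M\Lambda\le Nc_d\sin\phi_0$ and $\mathfrak S(O)\le s$, recursion (3) converges in finitely many steps to a vector orthogonal to $\mathcal S$.*

*(ii) If $(1-\delta)M\Lambda\ge Nc_d\sin\phi_0$ and $M\ge s^{-3}$, then for every $\theta_1>0$ there are $M$ outliers with $\mathfrak S(O)\le s$ for which all iterates stay within angle $\theta_1$ of the line through $\hat n_0$.*

### 4.4 Beyond the threshold

The failure in Theorem 5(ii) is a failure of exact recovery, and the angular error is small. At $K$ times the threshold, its worst-case size is $s^{1/K+o(1)}$.

**Theorem 7.** *Fix $D\ge3$, $K>1$ and $\delta$, and let $s$ be sufficiently small in terms of these. Fix any inliers.*

*(i) If $M\Lambda\le K\mathcal P$ and $\mathfrak S(O)\le s$, every global solution of (2) has angle at most $s^{(1-\delta)/K}$ from $\mathcal S^\perp$.*

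*(ii) If $M\Lambda\ge K\mathcal P$ and $M\ge s^{-5}$, there are $M$ outliers with $\mathfrak S(O)\le s$ for which every global solution has angle at least $s^{(1+\delta)/K}$ from $\mathcal S^\perp$.*

Finally, exact recovery at an outlier ratio of order $1/s$ becomes possible if the objective is changed.

**Theorem 8.** *There is an absolute constant $C$ with the following property. If $0<p<1$ and $CM\,\mathfrak S(O)<(1-p)\mathcal P$, then every minimizer of $\|X^\top b\|_p^p+\|O^\top b\|_p^p$ on the unit sphere is orthogonal to $\mathcal S$.*

## 5. Proofs

It suffices to prove each theorem for small $\delta$, with a fixed multiple of $\delta$ in its statement. By (4), $\Phi\ge1$ implies $D\le6\ell^3$. Hence, for large $\Phi$, any fixed power of $D$ times any fixed positive power of $s$ is as small as we wish.

Given orthonormal $b,\zeta$, we put $x=b^\top z$ and $y=\zeta^\top z$, and we use the coordinates

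$$z(x,\vartheta,\omega)=xb+\sqrt{1-x^2}\,(\cos\vartheta\,\zeta+\sin\vartheta\,\omega),$$

where $\omega$ is a unit vector orthogonal to $b$ and $\zeta$. Under $\sigma$, the variables $x$, $t=\cos\vartheta$ and $\omega$ are independent, $\omega$ is uniform, and $(x,t)$ has density

$$\frac{D-2}{2\pi}(1-x^2)^{(D-3)/2}(1-t^2)^{(D-4)/2}.\tag{6}$$

### 5.1 Proof of Proposition 2

We first choose the profile.

**Lemma 9.** *There is an odd $a\in C_c^\infty(-1,1)$, depending only on $\delta$, with $\int t\,a(t)\,dt\ge\frac2\pi(1-\delta)$ and the following property. For $0<\eta\le1$ put*

$$A_\eta(\vartheta)=\frac{|\sin\vartheta|}{2\eta}\,a\Big(\frac{\cos\vartheta}\eta\Big).$$

*Then $\big|\int_0^{2\pi}A_\eta\log|w|\,d\vartheta\big|\le1$ for every $w(\vartheta)=t_0-q\cos(\vartheta-\vartheta_0)$ with $q\ne0$.*

*Proof.* Let $\sum_k f_k\cos k\vartheta$ be a Fejér mean of $\operatorname{Sign}(\cos\vartheta)$. It is bounded by $1$, only odd $k$ occur, and $f_1$ is as close to $4/\pi$ as we wish. With $T_k$ the Chebyshev polynomials, define on $(-1,1)$

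$$a_0(t)=\frac{\sum_k kf_kT_k(t)}{\pi\sqrt{1-t^2}},\qquad\text{so that}\qquad\int t\,a_0(t)\,dt=\frac{f_1}2 .$$

The classical expansion

$$\log|2\cos\vartheta-2\cos\vartheta'|=-2\sum_{k\ge1}\frac{\cos k\vartheta\,\cos k\vartheta'}k$$

shows that the potential $-\int a_0(t)\log|\xi-t|\,dt$ equals $\sum f_kT_k(\xi)$ for $\xi\in[-1,1]$. This potential is continuous on $\mathbb C$ and harmonic off $[-1,1]$. It vanishes at infinity because $a_0$ has mean zero. By the maximum principle it is bounded by $1$ on $\mathbb C$.

Shrink the measure $a_0\,dt$ slightly towards the origin and convolve it with a narrow, smooth, even probability density. Both operations preserve the bound. This gives $a$, with a potential $U$ satisfying $|U|\le1$.

For complex $\xi\ne0$ we have

$$|e^{i\vartheta}-\xi|\,|e^{-i\vartheta}-\xi|=2|\xi|\,\Big|\cos\vartheta-\frac{\xi+\xi^{-1}}2\Big| .$$

Since $A_\eta$ is even and has mean zero, it follows that

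$$\int_0^{2\pi}A_\eta(\vartheta)\log|e^{i\vartheta}-\xi|\,d\vartheta=-\frac12\,U\Big(\frac{\xi+\xi^{-1}}{2\eta}\Big).$$

Finally, $e^{i\vartheta}w$ is a quadratic polynomial in $e^{i\vartheta}$ with two nonzero roots. Each root contributes at most $1/2$, and the leading coefficient contributes nothing. ∎

**Construction.** Let $m(u)$ equal $1$ on $[2\delta\ell,(1-2\delta)\ell]$, vanish outside $[\delta\ell,(1-\delta)\ell]$, and be linear on the two remaining intervals. Set

$$x_u=\frac{s^{1-\delta}e^u}{\sqrt D},\qquad B_u=m(u)A_{r(u)},$$

with $B_u=0$ where $m(u)=0$. Define $\nu=(1-2\delta)s\,\nu_0$, where

$$\int g\,d\nu_0=\mathbb E_\omega\int_{\mathbb R}\int_0^{2\pi}\big[g(z(x_u,\vartheta,\omega))-g(z(-x_u,\vartheta,\omega))\big]B_u(\vartheta)\,d\vartheta\,du .$$

On the support we have $s/\sqrt D\le|x|\le1/\sqrt D$. Since $a$ is odd, (a) holds.

**Density.** In the variables $(x,t)$, at $|x|=x_u$, the density of $\nu_0$ is supported on $|t|\le r(u)$. By (4) its absolute value is at most

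$$\frac{\|a\|_\infty}{x_u\,r(u)}\le C_\delta D\,s^{\delta-1}e^{-u}.$$

At such points (6) is at least $cDe^{-u}$. Thus $|d\nu/d\sigma|\le C_\delta s^\delta\le1/2$.

**Discrepancy.** Fix a cap and fix $\omega$. The cap takes the form

$$p_0x+\sqrt{1-x^2}\,q\cos(\vartheta-\vartheta_0)\ge t_0 .$$

We use twice the fact that the set where a cosine is within $h$ of a given number has length at most $C\sqrt h$.

First we delete the factor $\sqrt{1-x^2}$. For given $x$ and $q\neq0$, this changes membership only where $\cos(\vartheta-\vartheta_0)$ is within $x^2$ of $(t_0-p_0x)/q$. Since $\|B_u\|_\infty\le C_\delta\sqrt D\,m(u)$, the measure changes by at most

$$C_\delta\int m(u)\sqrt D\,x_u\,du\le C_\delta\int_0^\infty\frac v{\delta\ell}\,e^{-v}\,dv\le\frac{C_\delta}\Phi .$$

The modified set has measure zero if $p_0=0$, by oddness in $x$, and also if $q=0$, because $B_u$ has mean zero. Otherwise, after rescaling and possibly replacing $x$ by $-x$, it is $\{x\ge w(\vartheta)\}$ with $w$ as in Lemma 9. Define $u_0\in\mathbb R$ by $x_{u_0}=\max|w|$. Scales $u>u_0$ contribute nothing, so up to sign the measure is

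$$F=\int_{-\infty}^{u_0}\int_{\{|w|\le x_u\}}B_u(\vartheta)\,d\vartheta\,du .$$

If $B_u$ is replaced here by $B_{u_0}$, Fubini's theorem gives $\int B_{u_0}\log(x_{u_0}/|w|)\,d\vartheta$. By Lemma 9 this has absolute value at most $1$.

We now bound the cost of that replacement. On the support of $m$, concavity gives $r(u)\ge\delta r(\ell)$ and $r'(u)/r(u)\le1/(\delta\ell)$. Also $|m'|\le1/(\delta\ell)$. Differentiating $B_u$ in $u$ and using (4), we obtain

$$\|B_u-B_{u_0}\|_\infty\le\frac{C_\delta|u-u_0|}{\ell\,r(\ell)}\le\frac{C_\delta|u-u_0|}\Phi .$$

The set $\{|w|\le x_u\}$ has length at most $Ce^{(u-u_0)/2}$. This follows from the fact about cosines if $|q|\ge x_{u_0}/4$, and from $|w|\ge x_{u_0}/2$ otherwise. Integrating over $u<u_0$ gives $|F|\le1+C_\delta/\Phi$.

Averaging over $\omega$, we conclude that $\|\nu_0\|_{\rm cap}\le1+\delta$ for large $\Phi$. This proves (b).

**The moment.** The components of $\int\operatorname{Sign}(x)z\,d\nu$ orthogonal to $\zeta$ vanish by (a). The remaining component is

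$$E=2(1-2\delta)s\int t\,a(t)\,dt\ \int m(u)\,r(u)\sqrt{1-x_u^2}\,du .\tag{7}$$

The last integral is at least $\Phi-4\delta\ell\,r(\ell)-1\ge(1-9\delta)\Phi$. This proves (c). ∎

### 5.2 Proof of Theorem 3(i)

In the next two lemmas, $\nu$ is any finite signed measure on the sphere with total mass zero and $\|\nu\|_{\rm cap}\le s$. The linear forms $x,y$ are arbitrary, so they may be rescaled without affecting the constants.

**Lemma 10.** *(a) If $\psi$ is absolutely continuous with integrable derivative, then $|\int\psi(x)\,d\nu|\le s\|\psi'\|_1$.*

*(b) If $g\in C_c^\infty(\mathbb R^2)$, then $|\int g(x,y)\,d\nu|\le C_g\,s$. The constant depends only on the support of $g$ and on bounds for finitely many of its derivatives.*

*Proof.* For (a), write $\psi(x)=\psi(-\infty)+\int\psi'(t)\mathbf 1\{x\ge t\}\,dt$.

For (b), Fourier inversion in polar coordinates gives

$$g(x,y)=\int_0^\pi\psi_\theta(x\cos\theta+y\sin\theta)\,d\theta,\qquad \widehat{\psi_\theta}(\xi)=\frac{|\xi|}{2\pi}\,\hat g(\xi\cos\theta,\xi\sin\theta).$$

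The function $\xi\widehat{\psi_\theta}(\xi)$ and its derivative are bounded in $L^2$, uniformly in $\theta$. By Plancherel's theorem and Cauchy–Schwarz, $\|\psi_\theta'\|_1\le C_g$. Now apply (a). ∎

Fix a smooth, odd, nondecreasing function $\chi$ that equals $\operatorname{Sign}$ outside $(-1,1)$. Put $\rho=\chi'/2$ and $\rho_t=t^{-1}\rho(\cdot/t)$. Let $H$ be the Hilbert transform, with Fourier multiplier $-i\operatorname{Sign}(\xi)$.

**Lemma 11.** *For $\psi\in C_c^\infty(\mathbb R)$ and $0<\alpha\le\beta$,*

$$\Big|\int\big[\chi(x/\alpha)-\chi(x/\beta)\big]H\psi(y)\,d\nu\Big|\le s\Big(\frac2\pi\|\psi'\|_1\log\frac\beta\alpha+C_\psi\Big).$$

*Proof.* The two factors have the integrable Fourier transforms

$$\frac{2\,(\hat\rho(\alpha\xi_1)-\hat\rho(\beta\xi_1))}{i\xi_1}\qquad\text{and}\qquad-i\operatorname{Sign}(\xi_2)\hat\psi(\xi_2).$$

Inverting both and substituting $\xi_1=q\xi_2$ gives

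$$\big[\chi(x/\alpha)-\chi(x/\beta)\big]H\psi(y)=-\frac1\pi\int_{\mathbb R}\big[(\rho_{\alpha|q|}-\rho_{\beta|q|})*\psi\big](qx+y)\,\frac{dq}q .$$

By Lemma 10(a), the quantity to be bounded is at most

$$\frac{2s}\pi\int_0^\infty\|(\rho_{\alpha q}-\rho_{\beta q})*\psi'\|_1\,\frac{dq}q .$$

We have $\|\rho_t*\psi'-\psi'\|_1\le C_\psi t$ and $\|\rho_t*\psi'\|_1\le\min(\|\psi'\|_1,C_\psi/t)$. The norm in the integral is therefore at most

- $C_\psi\beta q$ for $q<1/\beta$;
- $\|\psi'\|_1+C_\psi/(\beta q)$ for $1/\beta\le q\le1/\alpha$;
- $C_\psi/(\alpha q)$ for $q>1/\alpha$.

Integrating proves the lemma. ∎

The Hilbert transform of the semicircle $\sqrt{(R^2-t^2)_+}$ equals $y$ for $|y|\le R$, and $y-\operatorname{Sign}(y)\sqrt{y^2-R^2}$ otherwise. Let $\psi$ be the convolution of $\rho_\delta$ with the semicircle of radius $R=1+\delta$. Then

$$H\psi(y)=y\quad(|y|\le1),\qquad|H\psi|\le2,\qquad\|\psi'\|_1\le2(1+\delta).\tag{8}$$

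Now let $\nu=\mu_O-\sigma$, and fix a unit vector $b$. By Lemma 10(a), the component of $o_b-c_Db$ along $b$ satisfies

$$\big|M^{-1}\|O^\top b\|_1-c_D\big|\le2s .\tag{9}$$

It remains to bound $\int y\operatorname{Sign}(x)\,d\nu$ for each unit $\zeta\perp b$. We will use

$$\sigma\{|x|\le\beta,\ |y|\ge r(u)\}\le\min(1,2\beta\sqrt D)\,e^{-u}.\tag{10}$$

To see this, note that $x$ has density at most $\sqrt D$, is independent of $t$, and $|y|\le|t|$. Moreover, the substitution $\sin\vartheta=\sin\theta\sin\vartheta'$ gives

$$\sigma\{|t|\ge\cos\theta\}=\frac{\int_0^\theta\sin^{D-3}\vartheta\,d\vartheta}{\int_0^{\pi/2}\sin^{D-3}\vartheta\,d\vartheta}\le\sin^{D-2}\theta .$$

Let $n=\lceil1/\delta\rceil$, $u_i=i\ell/n$ and $r_i=r(u_i)$. Put $\beta_i=se^{u_i}/\sqrt D$ for $0\le i<n$, and $\beta_n=r_n$. The $\beta_i$ increase, by (4). Decompose

$$y\operatorname{Sign}(x)=y\big[\operatorname{Sign}(x)-\chi(x/\beta_0)\big]+\sum_{i=1}^ny\big[\chi(x/\beta_{i-1})-\chi(x/\beta_i)\big]+y\,\chi(x/\beta_n).$$

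Let $\kappa$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-1-\delta,1+\delta)$.

*The first term* is bounded by the indicator of the slab $|x|\le\beta_0$. This slab has $\sigma$-measure at most $2s$ and $\mu_O$-measure at most $4s$.

*The last term* equals $r_n\,g(x/r_n,y/r_n)$, where $g(x,y)=y\chi(x)\kappa(x)\kappa(y)$, except on the four caps $|x|\ge r_n$, $|y|\ge r_n$. By (10) and symmetry, these caps have measure $O(s)$ under $\sigma$, and hence under $\mu_O$. By Lemma 10(b), the term contributes at most $C_\delta s$.

*In the $i$-th middle term*, replace the factor $y$ by $\eta_iH\psi(y/\eta_i)$, where $\eta_i=(1+\delta)r_i$. By (8), the change is at most $5$ times

$$\mathbf 1\{|x|\le\beta_i,\,|y|\ge\eta_i\}\ \le\ \kappa(x/\beta_i)\big(1-\kappa(y/r_i)\big)\ \le\ \mathbf 1\{|x|\le2\beta_i,\,|y|\ge r_i\}.$$

The function in the middle has $\sigma$-integral at most $4s$ by (10). Its $\nu$-integral is at most $C_\delta s$ by the two parts of Lemma 10. So the replacement costs at most $C_\delta s$, and Lemma 11 applies to what remains.

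Adding the contributions gives

$$\Big|\int y\operatorname{Sign}(x)\,d\nu\Big|\le(1+\delta)^2\,\frac{4s}\pi\Big[\frac\ell n\sum_{i=1}^nr_i+r_n\log(r_n\sqrt D)\Big]+C_\delta s .$$

The Riemann sum is at most $\Phi+\delta\ell r_n$. By (4), the other term in brackets is at most $\frac12r_n\log(6\ell)\le\delta\ell r_n+C_\delta$. Since $\ell r_n\le2\Phi$, the bracket is at most $(1+4\delta)\Phi+C_\delta$. ∎

### 5.3 Proofs of Theorem 3(ii) and Corollary 4

Take $\nu$ from Proposition 2, let $|\lambda|\le1$, and draw $M$ independent points from $\mu=\sigma+\lambda\nu$. For an absolute constant $C_0$, the following hold simultaneously with positive probability:

$$\begin{gathered}\|\mu_O-\mu\|_{\rm cap}\le C_0\sqrt{D/M},\qquad \|o_b-c_Db-\lambda E\zeta\|_2\le C_0/\sqrt M,\\ \sup_{\|v\|_2=1}\Big|\int|v^\top z|\,d(\mu_O-\mu)\Big|\le C_0/\sqrt M .\end{gathered}\tag{11}$$

By Markov's inequality it suffices to bound the three expectations. The first is at most $C\sqrt{(D+1)/M}$, because half-spaces have VC dimension $D+1$ (Vershynin, 2018, Theorem 8.3.23). The second is at most $1/\sqrt M$, by a variance computation. The third is at most $4/\sqrt M$, by symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). General position holds almost surely, also jointly with any given inliers.

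If $M\ge s^{-3}$, then $C_0\sqrt{D/M}\le\delta s$, and so $\mathfrak S(O)\le s$. Taking $\lambda=1$ gives $\epsilon_O\ge E-\delta s\ge(1-13\delta)\Lambda$.

Under (5) we use stratified sampling instead, following Beck (1984). Partition the sphere into $M$ cells of equal area and diameter at most $C_DM^{-1/(D-1)}$ (Leopardi, 2009). The vertices of a connected graph can be ordered so that consecutive ones are at distance at most three (Sekanina, 1960). Apply this to the graph of cells with touching closures.

Every cell has $\mu$-mass at least $1/(2M)$. Cutting the mass in this order gives $\mu=\frac1M\sum_j\mu_j$, where each probability measure $\mu_j$ lives on at most three consecutive cells. Its support therefore has diameter at most $\Delta=C_DM^{-1/(D-1)}$. Draw $o_j\sim\mu_j$ independently.

A hyperplane splits at most $C_DM\Delta$ of the supports, since those it splits lie in a slab of width $2\Delta$. There is a family of $M^{C_D}$ caps such that every cap lies between two members whose $\mu$-measures differ by at most $1/M$. Hoeffding's inequality and a union bound give, with probability at least $3/4$,

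$$\|\mu_O-\mu\|_{\rm cap}\le C_D\sqrt{\Delta\log M/M}.$$

The variance of $\zeta^\top o_b$ is at most $(M\Delta^2+C_DM\Delta)/M^2\le C_D\Delta/M$. Under (5), both errors are thus at most $\delta s$ with positive probability, and we conclude as before. ∎

We turn to Corollary 4. A cap consisting of one point shows that $\mathfrak S(O)\ge1/M$. The upper bound then follows from Theorem 3(i) and (4) when $\mathfrak S(O)\le1/2$, and from $\epsilon_O\le2$ otherwise.

For the lower bound, first cluster all points near a unit vector $e$, and take $b$ with $b^\top e$ small and positive. This gives $\epsilon_O\ge1/2\ge\mathfrak S(O)/2$. It remains to treat the case where $(\log M)^{3/2}/\sqrt{D+\log M}$ exceeds a large constant. There, Theorem 3(ii) applies with $s=M^{-1/3}$. ∎

### 5.4 Proof of Theorem 5

Along a unit-speed great circle $v(\cdot)$, the derivative of $\|O^\top v\|_1$ is $M(o_v-c_Dv)^\top\dot v$ almost everywhere. Together with (9), this shows that unit vectors $v,v'$ at angle $\theta$ satisfy

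$$\big|\|O^\top v\|_1-\|O^\top v'\|_1\big|\le M\min(\epsilon_O\theta,\,4s).\tag{12}$$

**(i)** Let $b=\cos\theta\,n+\sin\theta\,v$, with unit vectors $n\perp\mathcal S$ and $v\in\mathcal S$, and $0<\theta\le\pi/2$. Then

$$\mathcal J(b)-\mathcal J(n)\ge\mathcal P\sin\theta-M\min(\epsilon_O\theta,4s).$$

For large $\Phi$, Theorem 3 gives $\epsilon_O\le(1+2\delta)\Lambda$. If $\theta\le\delta$, then $\epsilon_O\theta\le(1+4\delta)\Lambda\sin\theta$. If $\theta>\delta$, then $4s\le\Lambda\sin\theta$, again because $\Phi$ is large. Hence $\mathcal J(b)>\mathcal J(n)$ whenever $\mathcal P\ge(1+5\delta)M\Lambda$.

**(ii)** Choose a unit $b\perp\mathcal S$ and a unit $\zeta\in\mathcal S$ with $\|X^\top\zeta\|_1=\mathcal P$. Take $\nu$ from Proposition 2, and outliers satisfying (11) with $\lambda=-1$. For $0<\tau\le1$ put $b_\tau=(b+\tau\zeta)/\sqrt{1+\tau^2}$.

By Proposition 2(a), $\int|n^\top z|\,d\nu=0$ for every unit $n\perp\mathcal S$. For all such $n$, therefore,

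$$\mathcal J(b_\tau)-\mathcal J(n)\le\frac{\tau\mathcal P-M\int|x+\tau y|\,d\nu}{\sqrt{1+\tau^2}}+2C_0\sqrt M .\tag{13}$$

Take $\tau=s/\sqrt D$. On the support of $\nu$ we have $|x+\tau y|=|x|+\tau y\operatorname{Sign}(x)$, so the integral equals $\tau E$. If $\mathcal P\le(1-13\delta)M\Lambda$, then $ME-\mathcal P\ge\delta M\Lambda\ge Ms$. The right side of (13) is then at most $-Ms^2/(2\sqrt D)+2C_0\sqrt M$, which is negative for $M\ge s^{-5}$. ∎

### 5.5 Proof of Theorem 6

**(i)** Let $b$ be the critical point at which the recursion stops, and let $\phi$ be its angle from $\mathcal S$. From $\mathcal J(b)\le\mathcal J(\hat n_0)$ and (12),

$$N(c_d-\epsilon_X)\cos\phi\le N(c_d+\epsilon_X)\cos\phi_0+4Ms .$$

Here $4Ms=\pi M\Lambda/\Phi\le\pi Nc_d/\Phi$. For large $C_{\delta,\phi_0}$ it follows that $\sin\phi\ge(1-\delta)\sin\phi_0$.

Suppose that $\phi<\pi/2$, and rotate $b$ towards its projection on $\mathcal S^\perp$. By (12), the one-sided derivative of $\mathcal J$ is at most

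$$-\mathcal P\sin\phi+M\epsilon_O\le-(1-\delta)^2Nc_d\sin\phi_0+(1+2\delta)M\Lambda .$$

This is negative if $(1+5\delta)M\Lambda\le Nc_d\sin\phi_0$. At a critical point, however, all one-sided tangential derivatives are nonnegative. Hence $\phi=\pi/2$.

**(ii)** Assume that $(1-15\delta)M\Lambda\ge Nc_d\sin\phi_0$ and $\epsilon_X\le\delta c_d\sin\phi_0$. Put $b=\hat n_0$ and write

$$(I-bb^\top)X\operatorname{Sign}(X^\top b)=G\zeta,$$

where $\zeta\perp b$ is a unit vector and $0\le G\le N(c_d\sin\phi_0+\epsilon_X)$.

Let $k=\lceil C_0\sqrt M\rceil+1$, and take as outliers $k$ copies of each vector of an orthonormal basis of $b^\perp$. Since $M\ge s^{-3}$, they form a fraction at most $\delta s/2$ of the outliers. The number $M'$ of remaining outliers satisfies $M'E\ge G$. Choose these according to (11), with $M'$ in place of $M$ and $\lambda=-G/(M'E)$. Then $\mathfrak S(O)\le s$, and this remains true wherever the copies are moved.

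By the choice of $\lambda$, the inliers and the sampled outliers together have a subgradient at $b$ whose tangential part has norm at most $C_0\sqrt M$. For $v\perp b$, the copies add at least $k\|v\|_2$ to $\mathcal J(b+v)$. Thus $\mathcal J(b+v)\ge\mathcal J(b)+\|v\|_2$. By homogeneity and evenness,

$$\mathcal J(v)\ge\mathcal J(b)\,|b^\top v|+\|v_\perp\|_2\qquad\text{for all }v,\tag{14}$$

where $v_\perp=(I-bb^\top)v$.

Decrease $\theta_1$ so that $(\mathcal J(b)+1)\tan\theta_1\le1/2$. Perturb the copies into general position, so slightly that the new objective $\tilde{\mathcal J}$ is within $\xi=\frac14\sin\theta_1$ of $\mathcal J$ on the sphere.

Let $n$ be a unit vector within angle $\theta_1$ of $\pm b$, and let $v$ be the next normalized iterate. Optimality in (3) gives

$$\tilde{\mathcal J}(v)\le\tilde{\mathcal J}(b)\,\frac{|n^\top v|}{|n^\top b|}\le(\mathcal J(b)+\xi)\big(|b^\top v|+\tan\theta_1\|v_\perp\|_2\big).$$

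Comparison with (14) yields $\|v_\perp\|_2\le4\xi=\sin\theta_1$. The claim follows by induction. ∎

### 5.6 Proof of Theorem 7

For any $\nu$ as in Lemma 10, any orthonormal $b,\zeta$ and $0<\tau\le1$, we claim that

$$\Big|\int\big(|x+\tau y|-|x|-\tau y\,\chi(x/\tau)\big)\,d\nu\Big|\le C\tau s .\tag{15}$$

Let $\Psi$ be the primitive of $\chi$ that equals $|t|$ for $|t|\ge1$. By Lemma 10(a), replacing $|\cdot|$ by $\tau\Psi(\cdot/\tau)$ costs at most $C\tau s$. The integrand then becomes $\tau g(x/\tau,y)$, where

$$g(x,y)=\big[\Psi(x+y)-\Psi(x)-y\chi(x)\big]\kappa(y).$$

From here on, $\kappa$ is a fixed smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Since $g\in C_c^\infty(\mathbb R^2)$, Lemma 10(b) proves (15).

**(i)** Let a global solution have angle $\theta>0$ from $\mathcal S^\perp$. By (12), $\sin\theta\le4Ms/\mathcal P\le\pi K/\Phi$, so $\tau=\tan\theta\le1$ for small $s$. Write the solution as $(b+\tau\zeta)/\sqrt{1+\tau^2}$, with unit vectors $b\perp\mathcal S$ and $\zeta\in\mathcal S$.

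Let $\nu=\mu_O-\sigma$. Apply Lemma 11 and (8) with $\alpha=\tau$ and $\beta=1$, and apply Lemma 10(b) to $y\chi(x)\kappa(x)\kappa(y)$. This gives

$$\Big|\int y\,\chi(x/\tau)\,d\nu\Big|\le s\Big((1+\delta)\frac4\pi\log\frac1\tau+C_\delta\Big).$$

Comparing the solution with $b$, and using (9) and (15), we find

$$0\ge\tau\mathcal P+M\int\big(|x+\tau y|-\sqrt{1+\tau^2}\,|x|\big)\,d\nu\ge\tau\Big[\mathcal P-Ms\Big((1+\delta)\frac4\pi\log\frac1\tau+C_\delta\Big)\Big].$$

Since $\mathcal P\ge M\Lambda/K$ and $\Phi/\ell\to1$, it follows that $\log(1/\tau)\ge(1-2\delta)\ell/K$ for small $s$.

**(ii)** Use the outliers and the measure $\nu$ of §5.4(ii). Take $\delta$ so small that $1/K+20\delta<1$, and put $\tau=s^{1/K+20\delta}$.

The integral $\int y\chi(x/\tau)\,d\nu$ is given by (7), with the extra nonnegative factor $\chi(x_u/\tau)$ in the last integrand. For small $s$, the set where $m(u)=1$ and $x_u\ge\tau$ has length at least $\log(1/\tau)-4\delta\ell$. On this set the integrand is at least $1-\delta$. Hence

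$$\int y\,\chi(x/\tau)\,d\nu\ge\frac4\pi\,s\ell\Big(\frac1K+12\delta\Big).$$

We have $\int|x|\,d\nu=0$ and $\mathcal P/M\le4s\ell/(\pi K)$. So (15) gives $\int|x+\tau y|\,d\nu\ge\tau(\mathcal P/M+s)$ for small $s$. Since $\tau\ge s$ and $M\ge s^{-5}$, inequality (13) now gives

$$\mathcal J(b_\tau)\le\mathcal J(n)-\tau Ms/4\qquad\text{for every unit }n\perp\mathcal S.$$

By (12), a global solution at angle $\theta$ from $\mathcal S^\perp$ must therefore satisfy $\epsilon_O\theta\ge\tau s/4$. Theorem 3 gives $\epsilon_O\le2s\ell$. Thus $\theta\ge\tau/(8\ell)\ge s^{1/K+21\delta}$ for small $s$. ∎

### 5.7 Proof of Theorem 8

Let $\nu=\mu_O-\sigma$, $s=\mathfrak S(O)$ and $h(v)=\int|v^\top z|^p\,d\nu$. (Lemma 10 does not require $s\le1/2$.) On the sphere, the outlier term of the objective is $Mh$ plus a constant.

Let $b$ have angle $\theta\in(0,\pi/2]$ from $\mathcal S^\perp$, and let $n$ be a nearest unit normal. Choose an integer $k\ge0$ with $\theta/2\le2^{-k}\le\theta$. With $\varphi(t)=|t|^p(\kappa(t)-\kappa(2t))$, we have

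$$|t|^p=|t|^p\kappa(2^kt)+\sum_{j=0}^{k-1}2^{-jp}\varphi(2^jt)\qquad(|t|\le1).$$

The first term has total variation at most $C\theta^p$. By Lemma 10(a), it contributes at most $Cs\theta^p$ to $|h(b)-h(n)|$.

Along the unit-speed arc $v(\cdot)$ from $n$ to $b$, the contribution of the $j$-th term has derivative

$$2^{j(1-p)}\int\varphi'(2^jv^\top z)\,\dot v^\top z\,d\nu .$$

Lemma 10(b), with $g(x,y)=\varphi'(x)\,y\,\kappa(y)$, bounds this by $Cs\,2^{j(1-p)}$, uniformly in $p$. Summing the geometric series gives

$$|h(b)-h(n)|\le\frac{Cs\,\theta^p}{1-p}.$$

The inlier term vanishes at $n$. At $b$ it is at least $\mathcal P\sin^p\theta\ge\frac2\pi\mathcal P\theta^p$, because $|t|^p\ge|t|$ on $[-1,1]$. Under the hypothesis, $b$ therefore has a larger objective value than $n$. ∎

## 6. Conclusions

For $D\ge3$, spherical cap discrepancy does not control the DPCP integration error linearly. As $\Phi\to\infty$, the sharp bound is asymptotic to $\frac4\pi s\Phi$, uniformly in the dimension. Under the hypotheses of Theorems 5 and 6, the same quantity gives the worst-case thresholds for global optimality and for convergence of the recursion. In that regime, a better guarantee needs either more information about the outliers than their cap discrepancy, or a different objective, such as that of Theorem 8.
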